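# Nearly Proper Learning of Mixtures of Product Distributions in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a mixture of $k$ product distributions on $[q]^n$ can be learned when the answer must itself be a small mixture. Without separation assumptions, the published algorithms take time $n^{\mathrm{poly}(k)}$ even for binary data. We give an algorithm, PEARL, that runs in time $(nq)^{O(\epsilon^{-2}\log^2(k/\epsilon))}$ and returns a mixture of $\lceil k/\epsilon^2\rceil$ product distributions. For every data distribution, its Hellinger error is $O(\mathrm{opt}+\epsilon)$, where $\mathrm{opt}$ is the error of the best $k$-component mixture. The algorithm fits a joint law for several hypothetical observations from the same hidden class, and rounds this law using a dimension-free de Finetti theorem that also controls the number of components. Two lower bounds show that its relaxations are necessary. First, returning $(1+c)k$ components is NP-hard at constant accuracy, for some $c>0$. Second, under the randomized exponential time hypothesis, a learner that returns a mixture of any size needs time $\exp(\epsilon^{-\Omega(1)})$ if it tolerates misspecification or uses polynomially many samples.

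## 1 Introduction

Mixtures of product distributions are a basic model of unsupervised learning. They appear as latent class models in statistics, as naive Bayes models with a hidden label, and as nonnegative factorizations of matrices and tensors. A mixture of $k$ product distributions on $\Omega=[q]^n$ has the form
$$M(x)=\sum_{j=1}^k w_j\prod_{i=1}^nP_{j,i}(x_i).$$
Write $\mathcal M_k$ for this class. A learner is *proper* if it returns a member of $\mathcal M_k$. We call it *nearly proper* if, at each fixed accuracy, it returns a member of $\mathcal M_{O(k)}$. Such an output assigns observations to hidden classes, and it can be stored and evaluated at cost $O(nqk)$.

The problem becomes difficult when $k$ grows. For binary data, Feldman, O'Donnell and Servedio (2008) learn properly in time $(n/\epsilon)^{O(k^3)}$. Chen and Moitra (2019) reduce this to $O_k((n/\epsilon)^{O(k^2)})$, returning a mixture whose size is a function of $k$. They record the question of whether the dependence on $k$ can be improved, perhaps as far as the statistical query lower bound $n^{\Omega(\log k)}$.

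One obstacle is that the distribution does not determine its components, even approximately. Let $Q$ consist of $n$ independent bits with mean $n^{-1/2}$, and take any set $S$ of $\sqrt n$ coordinates. Splitting on the position of the first 1 in $S$ writes $Q$ as a mixture of $\sqrt n+1$ products. One of them has constant weight and vanishes on $S$. As $S$ varies, we obtain exponentially many such components at constant distance from each other. Thus no short list can cover every possible component. We ask:

*Can an arbitrary mixture of $k$ product distributions be learned in quasi-polynomial time by an algorithm that returns a mixture of about $k$ product distributions?*

We show that it can, at every fixed accuracy and even under misspecification. We also show that neither "about $k$" nor the restriction on accuracy can be removed from this statement.

### 1.1 Our contributions

#### Methodological contribution

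Our algorithm is the **P**redictive **E**xchangeable **A**rray **R**ounding **L**earner (PEARL). It has three steps.

- **The pilot step.** We construct a density estimate $G$ and a short list of product distributions, called anchors. The estimate need not be a small mixture, and the anchors need only have overlap $\mathrm{poly}(\epsilon/k)$ with the components. Only this step uses data.
- **The extension step.** A convex program finds a law for an $m\times n$ array, where $m=O(\epsilon^{-2}\log(k/\epsilon))$. Each row approximately follows $G$, each column is separately exchangeable, and a penalty limits how much the other rows reveal about any one row.
- **The rounding step.** We generate the array one symbol at a time and record the $n$ conditional distributions used in a random row. Their product is one output component. We repeat this $\lceil k/\epsilon^2\rceil$ times.

#### Contributions to theory

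- **A de Finetti theorem with few components.** The rounding error is bounded by the value of the convex program plus $O(\log(k/\epsilon)/m)$, up to an absolute constant. It does not depend on $n$ or $q$ (Theorem 2).
- **Nearly proper learning.** At fixed accuracy, PEARL returns $O(k)$ components in time $(nq)^{O(\log^2k)}$ (Theorem 3).
- **Limits of proper learning.** A constant-factor increase in the number of components is unavoidable (Theorem 4). So is a power of $1/\epsilon$ in the exponent, for learners that tolerate misspecification or use polynomially many samples (Theorem 5).

**Remark 1 (Comparison with previous algorithms).** At fixed accuracy, the exponent falls from $k^2$ in Chen and Moitra (2019) to $\log^2k$. Our guarantee also covers large alphabets and misspecified models. For fixed $k$ and an exactly specified model, the earlier algorithms have the better dependence on $\epsilon$.

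### 1.2 Related works

Freund and Mansour (1999) learned mixtures of two product distributions. Gordon et al. (2021) identify the parameters under separation. For spherical Gaussians, Diakonikolas and Kane (2020) cover the means by a list of quasi-polynomial size, which the example above rules out in our setting. Recent work on Gaussian location mixtures gives polynomial-time density estimation (Do and Dao, 2026) and sharp proper estimation for fixed $k$ (He and Cheng, 2026). Bhaskara, Suresh and Zadimoghaddam (2015) return $O(k/\epsilon^3)$ axis-aligned Gaussians in time exponential in the dimension.

The pilot step combines several known ideas. Sweeping through coordinates and truncating around a product vector appear in the product-state learner of Bakshi et al. (2025). Gatmiry, Kelner and Lee (2024) obtain warm starts from a previously fitted model. Positive semidefinite density models are studied by Rudi and Ciliberto (2021) and are applied to Gaussian mixtures in arXiv:2612.38154. Our robustness argument for likelihood follows Baraud and Birgé (2018).

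The extension step is a symmetric extension in the sense of Doherty, Parrilo and Spedalieri (2004). Its analysis uses an entropy increment, as in Barak, Raghavendra and Steurer (2011) and Brandão and Harrow (2013). It also uses a classical, constructive form of the product test of Harrow and Montanaro (2013), and soft covering (Wyner, 1975). The new ingredients are the predictive rounding rule and a single convex penalty that controls both the number of rows and the number of components.

Exact nonnegative matrix factorization is NP-hard (Vavasis, 2009). Theorem 4 obtains constant gaps by making a reduction of Jiang and Ravikumar (1993) robust. Theorem 5 hides a witness from low-order moments by secret sharing, as in private circuits (Ishai, Sahai and Wagner, 2003) and locally simulatable proofs (Broadbent and Grilo, 2020).

### 1.3 Organization of the manuscript

Section 2 collects definitions and two lemmas. Section 3 describes PEARL, and Section 4 states the results. The appendices contain all proofs.

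## 2 Preparation

Distributions are identified with their mass functions, and $U$ denotes a uniform distribution. The letter $C$ denotes an absolute constant that may change between lines.

**Definition 1 (Hellinger distance).** For nonnegative vectors, let $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ and $B(\mu,\nu)=\langle\sqrt\mu,\sqrt\nu\rangle$.

The function $h^2$ is jointly convex, does not increase under marginalization, and is at most $\|\mu-\nu\|_1$. The affinity $B$ is multiplicative over products. For probability distributions,
$$h^2=2-2B,\qquad \|\mu-\nu\|_1\le2h,\qquad h^2\le\sum_x\frac{(\mu-\nu)^2}{\mu+\nu}\le2h^2,\qquad \mu\{\nu<\mu/4\}\le4h^2.\tag{1}$$

**Definition 2 (Predictive product).** For a distribution $\mu$ on strings of length $n$ and a string $x$, let
$$\mu^x=\bigotimes_{i=1}^n\mu(\,\cdot\mid x_{<i}).$$
Conditionals on null prefixes are fixed arbitrarily. If $\mu$ is a product, we choose them so that $\mu^x=\mu$.

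**Lemma 1 (Predictive products preserve distance).** For any $\mu,\nu$,
$$\sum_{x:\,\mu(x)\nu(x)>0}\frac{\sqrt{\mu(x)\nu(x)}}{B(\mu^x,\nu^x)}\le1,\tag{2}$$
$$\tfrac14\,\mathbb E_{x\sim\nu}h^2(\mu^x,\nu^x)\le h^2(\mu,\nu)\le52\,\mathbb E_{x\sim\nu}h^2(\mu^x,\nu^x).\tag{3}$$

This is a finite form of standard facts about Hellinger processes (Jacod and Shiryaev, 2003), and is related to the chain rule of Jayram (2009).

**Definition 3 (Anchored model).** For a product distribution $Q$, fix orthonormal bases $e_{i,0},\dots,e_{i,q-1}$ of $\mathbb R^q$ with $e_{i,0}=\sqrt{Q_i}$. Let $\phi_Q(x)$ be the vector with entries $\prod_ie_{i,\sigma_i}(x_i)$, indexed by the strings $\sigma$ with at most $d$ nonzero entries. For a list $\mathcal A$ of products, $\mathcal S(\mathcal A,d)$ is the convex set of distributions
$$F_\rho(x)=\sum_{Q\in\mathcal A}\phi_Q(x)^\top\rho_Q\,\phi_Q(x),\qquad \rho=\bigoplus_Q\rho_Q\succeq0,\quad \operatorname{tr}\rho=1.$$
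We write $\Delta\le|\mathcal A|(nq)^d$ for the order of $\rho$.

By orthonormality, summing over a suffix of $x$ deletes those coordinates and keeps only the entries $\rho_{\sigma\sigma'}$ whose indices agree on the suffix. Hence prefix marginals, predictive products and samples of $F_\rho$ can be computed in time $\mathrm{poly}(\Delta,n,q)$.

**Lemma 2 (Approximation near an anchor).** For products $P,Q$, let $\kappa(P,Q)=\prod_i(2-B(P_i,Q_i)^2)$. Then $\kappa(P,Q)\le B(P,Q)^{-2}$. Suppose that $2^d>\kappa(P,Q)$, and let $f$ be the normalized projection of $\sqrt P$ onto the span of the entries of $\phi_Q$. Then $f^2\in\mathcal S(\{Q\},d)$ and $h^2(f^2,P)\le2^{1-d}\kappa(P,Q)$.

**Definition 4 (Column exchangeability).** Let $\Gamma$ be the law of an array with rows $X^1,\dots,X^m\in\Omega$. It is *column exchangeable* if it is invariant under every swap of two entries in the same column. We write $\Gamma_t$ for the law of the first $t$ rows.

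For example, $\sum_jw_jP_j^{\otimes m}$ is column exchangeable whenever the $P_j$ are products.

## 3 Methodology: PEARL

The input consists of $k$, $\epsilon\in(0,1/2]$ and samples from a distribution $D$. Set
$$\alpha=\frac{\epsilon^2}k,\qquad \lambda=\frac\alpha{400},\qquad d=\Big\lceil\log_2\frac{1024}{\lambda^2}\Big\rceil,\qquad \ell=\Big\lceil\frac{16}\alpha\log\frac{2nk}{\epsilon^2}\Big\rceil,$$
$$T=\Big\lceil\frac k{\epsilon^2}\Big\rceil,\qquad m=1+\Big\lceil\frac{\log(eT)}{\epsilon^2}\Big\rceil.$$

### 3.1 Constructing the pilot and the anchors

Start with $\mathcal A_1=\{U\}$. For $i=1,\dots,n$, do the following with fresh samples restricted to their first $i$ coordinates.

1. Draw $C\lambda^{-2}(\Delta^2+\log(n/\epsilon))$ samples. Find a strictly positive $G_i\in\mathcal S(\mathcal A_i,d)$ whose average log-likelihood is within $\lambda^2$ of the maximum over this set.
2. If $i<n$, draw $\ell$ more samples $x$. Let $\mathcal A_{i+1}$ consist of the uniform distribution on $[q]^{i+1}$ and the $\ell$ products $G_i^x\otimes U$.

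Return $G=G_n$ and $\mathcal A=\mathcal A_n$.

### 3.2 Fitting an exchangeable extension

Consider the model $\mathcal S(\{Q^{\otimes m}:Q\in\mathcal A\},md)$ on arrays, read row by row. Use the same bases $e_{i,\cdot}$ in every row. A swap within a column then permutes the indices $\sigma$. Let $\mathcal K$ consist of the $F_\rho$ for which $\rho$ is invariant under all these permutations. The set $\mathcal K$ is convex, and its members are column exchangeable.

Let $\omega(a,b)=a^2/(a+b)$, with $\omega(0,0)=0$. Define
$$J(\Gamma)=\sum_{y\in\Omega^{m-1}}\sum_{x\in\Omega}\omega\big(\Gamma(y,x),\,T\,\Gamma_{m-1}(y)G(x)\big),\qquad \mathcal L(\Gamma)=\sum_x\frac{(\Gamma_1-G)^2}{\Gamma_1+G}+J(\Gamma).\tag{4}$$
The penalty $J$ is small when the conditional law of the last row is mostly well below $TG$. The function $\mathcal L$ is convex. We minimize it over $\mathcal K$ by projected stochastic subgradient descent, obtaining $\Gamma$ with expected excess value at most $\epsilon^2$.

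### 3.3 Rounding to a mixture

Draw $t$ uniformly from $\{0,\dots,m-2\}$ and, independently, an array from $\Gamma$. Let $\nu_t$ be the conditional law of $X^{t+1}$ given $X^1,\dots,X^t$, and form the predictive product $P=\nu_t^{X^{t+1}}$. Repeat independently to obtain $P^{(1)},\dots,P^{(T)}$, and return
$$\widehat D=\frac1T\sum_{s=1}^TP^{(s)}.\tag{5}$$

## 4 Theory

### 4.1 Model

The samples are independent draws from an arbitrary distribution $D$ on $[q]^n$, with $n,q\ge2$. Let
$$\mathrm{opt}=\min_{M\in\mathcal M_k}h(D,M),\qquad L=\log(k/\epsilon).$$
For upper bounds we count real arithmetic operations. We treat square roots, eigendecompositions and draws from an explicit finite distribution as polynomial-time primitives. For lower bounds, a *mixture learner* is a randomized Turing machine that prints a list of weights and product distributions.

### 4.2 Assumptions

The upper bounds require no assumption on $D$. The lower bounds on running time use the randomized form of the exponential time hypothesis of Impagliazzo and Paturi (2001).

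**Assumption 1.** No bounded-error randomized algorithm decides 3SAT on $v$ variables in time $2^{o(v)}$.

### 4.3 Main results

We first record what the pilot step supplies.

**Theorem 1 (Pilot and anchors).** *The pilot step uses $(nq)^{O(L)}$ samples and time. There is a fixed mixture $M^\circ=\sum_{j\le k}w_jP_j^\circ$ with $h(D,M^\circ)\le C(\mathrm{opt}+\epsilon)$ such that, with probability at least $1-\epsilon^2$,*
$$h(D,G)\le C(\mathrm{opt}+\epsilon),\qquad \max_j\min_{Q\in\mathcal A}\kappa(P_j^\circ,Q)\le512/\lambda.$$

The next result holds for every column exchangeable law, whether or not it belongs to $\mathcal K$.

**Theorem 2 (Dimension-free rounding).** *Let $m,T\ge2$ be integers, let $G$ be a strictly positive distribution on $\Omega$, and let $\Gamma$ be column exchangeable. The mixture (5) satisfies*
$$\mathbb E\,h^2(\widehat D,G)\le C\Big(\mathcal L(\Gamma)+\frac{\log(eT)}{m-1}\Big).$$

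Together these give our main result.

**Theorem 3 (Nearly proper learning).** *PEARL uses $(nq)^{O(L)}$ samples and time $(nq)^{O(L^2/\epsilon^2)}$. It returns an equally weighted mixture $\widehat D$ of $\lceil k/\epsilon^2\rceil$ product distributions with*
$$\mathbb E\,h^2(D,\widehat D)\le C(\mathrm{opt}^2+\epsilon^2).$$

We now turn to the lower bounds.

**Theorem 4 (Extra components are necessary).** *There are constants $c_1,\epsilon_0>0$ for which the following task is NP-hard, already for $n=2$: given $k$ and the table of a distribution $D\in\mathcal M_k$, return a mixture of at most $(1+c_1)k$ products within total variation distance $\epsilon_0$ of $D$. Under Assumption 1, no mixture learner performs this task in time $\exp((qk)^{o(1)})$.*

**Theorem 5 (High accuracy is expensive).** *Suppose that Assumption 1 holds. Let $q=2$ and $N=nk/\epsilon$. For each integer $A\ge1$ there is $\gamma>0$ such that no mixture learner with running time $O(\exp(N^\gamma))$ has either of the following properties, however many components it returns.*

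*(i) It uses at most $N^A$ samples and, for every $D\in\mathcal M_k$, achieves $h(D,\widehat D)\le\epsilon$ with probability at least $2/3$.*

*(ii) For every $D$, it achieves $h(D,\widehat D)\le A\,\mathrm{opt}^{1/A}+\epsilon$ with probability at least $2/3$.*

*This remains true when $n,k\le1/\epsilon$.*

**Remark 2 (Discussion of the results).** If $D\in\mathcal M_k$, Theorem 3 and (1) give total variation error $O(\epsilon)$. By Markov's inequality, PEARL has property (ii) after rescaling $\epsilon$. Theorem 5 therefore shows that the factor $\epsilon^{-2}$ in its exponent cannot be replaced by $\epsilon^{-o(1)}$. This cost comes from the form of the output, since the pilot attains the same error in time $(nq)^{O(L)}$. A power of $\log k$ in the exponent is necessary for statistical query algorithms (see Chen and Moitra, 2019).

We do not determine the best powers of $\log k$ and $1/\epsilon$, or the smallest achievable number of components. Theorem 5 also leaves room for an exponent polylogarithmic in $1/\epsilon$ when the model is exact and the sample size is superpolynomial.

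## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The summand in (2) equals
$$\prod_i\frac{\sqrt{\mu(x_i\mid x_{<i})\,\nu(x_i\mid x_{<i})}}{B(\mu(\cdot\mid x_{<i}),\nu(\cdot\mid x_{<i}))}.$$
Summing over $x_n,\dots,x_1$ in turn proves (2).

Write $B_x=B(\mu^x,\nu^x)$ and $h=h(\mu,\nu)$. Since $1-B_x\le1/B_x-1$, inequality (2) gives $\sum_x\sqrt{\mu\nu}\,(1-B_x)\le h^2/2$. Also $\nu\le2\sqrt{\mu\nu}+(\sqrt\mu-\sqrt\nu)^2$. Hence $\mathbb E_\nu(1-B_x)\le2h^2$, which is the first inequality in (3).

For the second, let $S(x)=\sum_ih^2(\mu(\cdot\mid x_{<i}),\nu(\cdot\mid x_{<i}))$. We claim that
$$h^2(\mu,\nu)\le4\,\mathbb E_\nu S.\tag{6}$$
Under $(\mu+\nu)/2$, the sequence $\pi_i=\mu(x_{\le i})/(\mu+\nu)(x_{\le i})$ is a martingale starting at $1/2$. Put $\pi=\pi_{i-1}$, and let $p,p'$ be the two conditionals at step $i$. The conditional variance of $\pi_i$ is
$$\pi^2(1-\pi)^2\sum\frac{(p-p')^2}{\pi p+(1-\pi)p'}\le\pi(1-\pi)\,h^2(p,p'),$$
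because $\pi(1-\pi)(\sqrt p+\sqrt{p'})^2\le\pi p+(1-\pi)p'$ by Cauchy–Schwarz. Weighting $(\mu+\nu)/2$ by $1-\pi$ gives $\nu/2$ on prefixes, so $\operatorname{Var}\pi_n\le\frac12\mathbb E_\nu S$. On the other hand, $\operatorname{Var}\pi_n=\frac18\sum(\mu-\nu)^2/(\mu+\nu)\ge h^2/8$. This proves (6).

Define $\mu'$ by its conditionals. At step $i$ it follows $\mu$ if the first $i$ terms of $S$ sum to at most 1, and follows $\nu$ otherwise. This condition depends only on $x_{<i}$. With $s=\mathbb E_\nu\min(S,1)$, inequality (6) gives $h(\mu',\nu)\le2\sqrt s$. Since $\mu'=\mu$ on $\{S\le1\}$,
$$h(\mu,\mu')\le\sqrt{2\mu'(S>1)}\le\sqrt2\big(\sqrt{\nu(S>1)}+h(\mu',\nu)\big)\le3\sqrt{2s}.$$
Thus $h^2\le39s$. Finally, $h^2(\mu^x,\nu^x)\ge2(1-e^{-S/2})\ge\frac34\min(S,1)$. ∎

**Proof of Lemma 2.** Put $b_i=B(P_i,Q_i)$. The first claim follows from $2-b_i^2\le b_i^{-2}$.

The squared coefficients of $\sqrt P$ in the full tensor basis form a product distribution on $\sigma$, with $\Pr(\sigma_i\ne0)=1-b_i^2$. The number $W$ of nonzero entries therefore satisfies $\mathbb E2^W=\kappa(P,Q)$. So the squared norm lost by projecting is $\theta=\Pr(W>d)\le2^{-d}\kappa(P,Q)$. Finally,
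$$h^2(f^2,P)\le\|f-\sqrt P\|_2^2=2-2\sqrt{1-\theta}\le2\theta.\qquad∎$$

## Appendix B. Proof of Theorem 1

We first analyze one likelihood fit. Here $D$ denotes the marginal on the first $i$ coordinates, $G=G_i$ and $\mathcal S=\mathcal S(\mathcal A_i,d)$. We condition on the earlier rounds.

**Lemma 3.** The fit takes time $\mathrm{poly}(\Delta,n,q,1/\lambda)$. With probability at least $1-\epsilon^2/(2n)$, every $F\in\mathcal S$ satisfies
$$D\{F\ge G/\lambda\}\le9\lambda,\qquad h(D,G)\le3h(D,F)+6\sqrt\lambda.$$

*Proof.* Let $F_0=F_{I/\Delta}$, which is strictly positive because $U\in\mathcal A_i$. Put $\zeta=\lambda^2/4$. Restricting to the distributions $(1-\zeta)F_\rho+\zeta F_0$ loses at most $\lambda^2/2$ in average log-likelihood. The restricted objective is concave in $\rho$, and its gradient has Frobenius norm at most $\Delta/\zeta$. Projected gradient ascent therefore finds $G$ in the stated time.

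Let $D_e$ be the empirical distribution. The linear span of $\mathcal S$ has dimension at most $\Delta^2$, so the sets $\{g\ge0\}$ with $g$ in this span have VC dimension at most $\Delta^2$. By the VC inequality, with the stated probability, $D_e$ and $D$ differ by at most $\lambda$ on all these sets.

Let $u=F/G$. Comparing $G$ with $(1-\lambda)G+\lambda F$ gives
$$\mathbb E_{D_e}\log(1+\lambda(u-1))\le\lambda^2.\tag{7}$$
The integrand is at least $-2\lambda+\log(3/2)\mathbf 1\{u\ge1/\lambda\}$. Hence $D_e\{u\ge1/\lambda\}\le8\lambda$, which proves the first claim.

Next let $\psi=(\sqrt u-1)/(\sqrt u+1)\in[-1,1]$. Since $u-1\ge4\psi$, the integrand in (7) is at least $4\lambda\psi-16\lambda^2$. Thus $\mathbb E_{D_e}\psi\le5\lambda$. Integrating over the level sets of $\psi$ gives $\mathbb E_D\psi\le7\lambda$.

Write $\sqrt D=(\sqrt F+\sqrt G)/2+r$, $a=h(D,G)$ and $b=h(D,F)$. Then $\|r\|_2\le(a+b)/2$. Expanding the square gives
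$$\mathbb E_D\psi=\langle r,\sqrt F-\sqrt G\rangle+\sum r^2\psi\ge\frac{a^2-b^2}2-\frac{(a+b)^2}4=\frac{(a+b)(a-3b)}4.$$
Therefore $a\le3b+\sqrt{28\lambda}$. ∎

**Proof of Theorem 1.** Let $M^*=\sum_jw_jP_j$ attain $\mathrm{opt}$, and let $E=\{D\ge M^*/4\}$. Call $j$ *good* if $w_j\ge\alpha$ and $P_j(E)\ge1/2$. By (1), the other indices have total weight at most $\epsilon^2+8\,\mathrm{opt}^2$. Set $P_j^\circ=P_j$ for good $j$ and $P_j^\circ=U$ otherwise. Then $h(D,M^\circ)\le C(\mathrm{opt}+\epsilon)$.

For good $j$, the law $P_j'=P_j(\cdot\mid E)$ satisfies
$$P_j'\le2P_j,\qquad P_j'\le8D/\alpha.\tag{8}$$
Both inequalities pass to marginals.

We show by induction that, for each good $j$, some $Q\in\mathcal A_i$ has $\kappa(P,Q)\le512/\lambda$, where $P$ is the marginal of $P_j$ on the first $i$ coordinates. For $i=1$ we have $\kappa\le2$.

Suppose that the claim holds at $i$ and that the event in Lemma 3 occurs. Lemma 2 gives $F\in\mathcal S(\mathcal A_i,d)$ with $h^2(F,P)\le\lambda$. Draw $x$ from the corresponding marginal of $P_j'$. Using (8), we bound three events.

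- The event $F(x)<P(x)/4$ has probability at most $8\lambda$, by (1).
- The event $F(x)\ge G_i(x)/\lambda$ has probability at most $72\lambda/\alpha$, by Lemma 3.
- The event $\sqrt{G_i(x)/P(x)}\ge8B(P,G_i^x)$ has probability at most $1/4$, by (2) and Markov's inequality.

With probability at least $1/2$, none occurs. In that case $B(P,G_i^x)\ge\sqrt\lambda/16$, so $\kappa(P,G_i^x)\le256/\lambda$. By (8), a sample from $D$ has this property with probability at least $\alpha/16$. All $\ell$ samples fail with probability at most $\epsilon^2/(2nk)$. Appending a coordinate at most doubles $\kappa$, which completes the induction.

The total failure probability is at most $\epsilon^2$. Since $U\in\mathcal A$, the anchor bound holds for every $P_j^\circ$. Lemma 2 and convexity give $F\in\mathcal S(\mathcal A,d)$ with $h^2(F,M^\circ)\le\lambda$. Lemma 3 then bounds $h(D,G)$. Finally, $d=O(L)$ and $\Delta\le(\ell+1)(nq)^d=(nq)^{O(L)}$. ∎

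## Appendix C. Proof of Theorem 2

We begin with two rows.

**Lemma 4.** Let $\Lambda$ be a column exchangeable law on $\Omega^2$. For every distribution $\nu$ on $\Omega$,
$$\mathbb E_{x\sim\nu}h^2(\nu,\nu^x)\le832\,h^2(\Lambda,\nu\otimes\nu).$$

*Proof.* Read $(x,x')$ as a string of $n$ pairs. The predictive product of $\nu\otimes\nu$ is then $\nu^x\otimes\nu^{x'}$. Choose uniform conditionals for $\Lambda$ on null prefixes. Every factor of $\Lambda^{(x,x')}$ is then a symmetric law on $[q]^2$, so its two row marginals coincide. Marginalization and the triangle inequality give
$$h(\nu^x,\nu^{x'})\le2h\big(\Lambda^{(x,x')},\nu^x\otimes\nu^{x'}\big).$$
By the first inequality in (3),
$$\mathbb E_{x,x'\sim\nu}h^2(\nu^x,\nu^{x'})\le16\,h^2(\Lambda,\nu\otimes\nu).$$
For fixed $x'$, apply the second inequality in (3) to the product $\mu=\nu^{x'}$. It gives $h^2(\nu^{x'},\nu)\le52\,\mathbb E_{x\sim\nu}h^2(\nu^{x'},\nu^x)$. Averaging over $x'$ completes the proof. ∎

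**Proof of Theorem 2.** Write $J=J(\Gamma)$ and $\delta=\log(eT)/(m-1)$.

**Step 1: truncation.** The rows are exchangeable, so $\nu_t$ is also the conditional law of $X^m$ given the first $t$ rows. Thus $\nu_0,\dots,\nu_{m-1}$ is a martingale with $\nu_0=\Gamma_1$. By homogeneity of $\omega$, we have $J=\mathbb E\sum_x\omega(\nu_{m-1},TG)$. Jensen's inequality then gives $\mathbb E\sum_x\omega(\nu_t,TG)\le J$ for every $t$.

Let $\bar\nu_t=\min(\nu_t,TG)$. Since $(a-b)_+\le\omega(a,b)$ and $\min(a,b)^2/b\le2\omega(a,b)$,
$$\mathbb E\|\nu_t-\bar\nu_t\|_1\le J,\qquad \mathbb E\sum_x\frac{\bar\nu_t^2}{TG}\le2J.\tag{9}$$

**Step 2: one more row changes little.** Let $\varphi(u)=u\log u$ on $[0,T]$, continued by its tangent line beyond $T$. Define $\Phi_t=\mathbb E\sum_xG\,\varphi(\nu_t/G)$. Jensen's inequality and $\varphi(u)\le u\log(eT)$ give $0\le\Phi_t\le\log(eT)$.

For $u\ge0$ and $v>0$, put $\bar u=\min(u,T)$ and $\bar v=\min(v,T)$. Taylor's formula with $\varphi''(s)=s^{-1}\mathbf 1\{s<T\}$ gives
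$$\varphi(u)-\varphi(v)-\varphi'(v)(u-v)\ge\bar u\log(\bar u/\bar v)-\bar u+\bar v\ge(\sqrt{\bar u}-\sqrt{\bar v})^2.$$
Take $u=\nu_{t+1}(x)/G(x)$ and $v=\nu_t(x)/G(x)$. The linear term has conditional mean zero. If $v=0$, then $u=0$ almost surely and the point contributes nothing. Hence $\mathbb Eh^2(\bar\nu_{t+1},\bar\nu_t)\le\Phi_{t+1}-\Phi_t$.

From now on, expectations include the uniform choice of $t$. Telescoping and (9) yield
$$\mathbb Eh^2(\nu_{t+1},\nu_t)\le3\delta+6J.$$

**Step 3: the conditional law is nearly a product.** Given the first $t$ rows, the law $\Lambda$ of the next two rows is column exchangeable, and
$$h^2(\Lambda,\nu_t\otimes\nu_t)=\mathbb E\big[h^2(\nu_{t+1},\nu_t)\mid t,X^1,\dots,X^t\big].$$
Lemma 4, Step 2 and (9) show that the product $P=\nu_t^{X^{t+1}}$ satisfies
$$\mathbb Eh^2(P,\bar\nu_t)\le C(J+\delta).\tag{10}$$

**Step 4: $T$ draws suffice.** Let $a$ be the average of the $T$ independent copies of $\bar\nu_t$ associated with (5), and let $b=\mathbb Ea$. Joint convexity and (10) give $\mathbb Eh^2(\widehat D,a)\le C(J+\delta)$. Independence and (9) give
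$$\mathbb E\sum_x\frac{(a-b)^2}G\le2J,\qquad h^2(b,\Gamma_1)\le J.$$
Pointwise,
$$|\sqrt a-\sqrt G|\le\frac{|a-b|}{\sqrt G}+2|\sqrt b-\sqrt G|.$$
Indeed, if $b\ge G$, then $|\sqrt a-\sqrt b|\le|a-b|/\sqrt G$. If $b<G$, use $|\sqrt a-\sqrt G|\le|a-G|/\sqrt G$ and $(G-b)/\sqrt G\le2(\sqrt G-\sqrt b)$.

Therefore $\mathbb Eh^2(a,G)\le C(J+h^2(\Gamma_1,G))\le C\mathcal L(\Gamma)$. The triangle inequality finishes the proof. ∎

## Appendix D. Proof of Theorem 3

The function $\omega$ is convex, and its partial derivatives have absolute value at most 1. The first term of $\mathcal L$ equals $4\sum_x\omega(\Gamma_1,G)-2$. Hence $\mathcal L$ is convex and is $(T+5)$-Lipschitz in $\ell_1$.

**Step 1: the program has small value.** Work on the event of Theorem 1, and let $\Gamma^\circ=\sum_jw_j(P_j^\circ)^{\otimes m}$. Its last-row conditional law is a posterior average of the $P_j^\circ$. Jensen's inequality gives
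$$J(\Gamma^\circ)\le\sum_jw_j\sum_x\omega(P_j^\circ,TG).$$
Where $M^\circ\le4G$, we have $w_j\omega(P_j^\circ,TG)\le w_j(P_j^\circ)^2/(TG)\le4P_j^\circ/T$. Elsewhere we use $\omega(a,b)\le a$. By (1),
$$\mathcal L(\Gamma^\circ)\le2h^2(M^\circ,G)+\frac{4k}T+M^\circ\{M^\circ>4G\}\le6h^2(M^\circ,G)+4\epsilon^2.$$

Apply Lemma 2 with degree $md$ to each $(P_j^\circ)^{\otimes m}$ and its anchor $Q^{\otimes m}$. The resulting coefficient vector is invariant under swaps within columns, since both the full vector and the degree cutoff are invariant. Mixing the approximations gives $\Gamma'\in\mathcal K$ with
$$h^2(\Gamma',\Gamma^\circ)\le2^{1-md}(512/\lambda)^m\le2(\lambda/2)^m\le\lambda^8,$$
where we used $m\ge8$. Since $T+5\le1/\lambda$, it follows that
$$\min_{\mathcal K}\mathcal L\le\mathcal L(\Gamma^\circ)+2\lambda^3\le C(\mathrm{opt}^2+\epsilon^2).$$
Theorem 2, the choice of $m$ and Theorem 1 now give the error bound. The exceptional event in Theorem 1 contributes at most $2\epsilon^2$.

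**Step 2: the program can be solved.** Give each nonzero entry of an index weight $1/(nq)$. This shows that the number of indices per anchor is at most
$$(nq)^{md}\Big(1+\frac{q-1}{nq}\Big)^{nm}\le e^m(nq)^{md}.$$
The matrix $\rho$ therefore has order $\Delta=(nq)^{O(L^2/\epsilon^2)}$.

To project a symmetric block-diagonal matrix onto the feasible set, first average its entries over their orbits under the swaps. The orbits can be found by graph search. Then project the eigenvalues onto the probability simplex. This second operation applies a scalar function to the matrix, so it preserves the blocks and the invariance.

A subgradient of $\mathcal L$ with respect to $\rho$ is a sum of three expressions $\sum_zc(z)H(z)$. Here $c(z)$ is computable, $|c(z)|\le T+4$, and $H(z)\succeq0$. The linear form $\langle H(z),\rho\rangle$ is respectively $\Gamma_1(z)$, $\Gamma(z)$ or $(\Gamma_{m-1}\otimes G)(z)$. At $(0,0)$ we use the zero subgradient of $\omega$.

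In each case, $\operatorname{tr}H(z)/\Delta$ is the corresponding distribution at $\rho=I/\Delta$, so we can sample from it. For such a sample, $\Delta c(z)H(z)/\operatorname{tr}H(z)$ is an unbiased estimate of the sum, with Frobenius norm at most $(T+4)\Delta$.

On a set of diameter at most 2, averaged projected stochastic subgradient descent with estimates of norm at most $K$ has expected excess $O(K/\sqrt s)$ after $s$ steps (Nemirovski et al., 2009). Thus $O(T^2\Delta^2/\epsilon^4)$ steps suffice. Each step, and the rounding, takes time polynomial in $\Delta,T,m,n,q$. ∎

## Appendix E. Proof of Theorem 4

There is $\eta>0$ for which the following is NP-hard (Berman and Karpinski, 1999). Given a graph $(V,E)$ of maximum degree three and an integer $g\le|V|$, distinguish vertex cover number at most $g$ from vertex cover number at least $g+\eta|V|$.

Build a zero-one matrix as follows, describing each row by its support. Each vertex $v$ has columns $x_v,y_v$ and a row $\{x_v,y_v\}$. Each edge $uv$ has four private columns $a,b,c,d$ and five rows
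$$r_1=\{x_u,a,b\},\quad r_2=\{x_v,b,c\},\quad r_3=\{y_u,c,d\},\quad r_4=\{y_v,d,a\},\quad r_5=\{a,b,c,d\}.$$
Each row and column has at most four ones. There are $Z=2|V|+16|E|\le26|V|$ ones in total. Pad the matrix to a square with zeros, let $D$ be uniform on its ones, and put $k=|V|+4|E|+g\le Z$.

**Step 1: a small vertex cover gives $D\in\mathcal M_k$.** For a vertex in the cover, take the column sets $\{x_v\}$ and $\{y_v\}$. For any other vertex, take $\{x_v,y_v\}$. For an edge covered by $u$, take $\{a,b\},\{c,d\},r_2,r_4$. Otherwise take $\{b,c\},\{d,a\},r_1,r_3$. Every row is a disjoint union of chosen sets. This partitions the ones into at most $k$ rectangles, and the uniform law on a rectangle is a product.

**Step 2: a cover by $K$ all-one rectangles gives a vertex cover of size at most $K-|V|-4|E|$.** Assign a nonempty rectangle to an edge if it contains one of that edge's private columns. Otherwise its columns belong to one vertex, and we assign it to that vertex. Every vertex receives at least one rectangle.

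Fix an edge. The ones in $r_1,\dots,r_4$ and its private columns form an 8-cycle in the bipartite graph of the matrix. A rectangle covers at most two of them, and those two are adjacent. So the edge receives at least four rectangles. If it receives exactly four, they pair up the cycle either by columns or by rows.

In the first case, none of the four contains a vertex column. In the second, covering $r_5$ forces it into the rectangles of both $r_1,r_3$ or of both $r_2,r_4$. Those two rectangles contain no vertex column. In either case some endpoint, say $u$, needs two rectangles of its own to cover $(r_1,x_u)$ and $(r_3,y_u)$.

The vertices with at least two rectangles, together with one endpoint of each edge with at least five, form the required vertex cover.

**Step 3: an approximate mixture gives a rectangle cover.** Let $\widehat D=\sum_{l\le K}w_l\,p_l\otimes p_l'$, with $K\le2Z$, be within total variation distance $\theta^6$ of $D$, where $0<\theta<1$. For each $l$ with $w_l\ge\theta/Z$, form the rectangle $R_l=\{p_l\ge\theta\}\times\{p_l'\ge\theta\}$.

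The omitted components have total weight at most $2\theta$. By the bound of four ones per row and column, each retained product puts mass at most $8\theta$ on the ones outside $R_l$. Hence at most $11\theta Z$ ones are uncovered.

If $R_l$ contains a zero, then component $l$ contributes at least $\theta^3/Z$ to the mass on zeros. There are thus at most $\theta^3Z$ such rectangles, each with at most $\theta^{-2}$ entries. Discard them and cover all remaining ones individually. This gives a cover by at most $K+12\theta Z$ all-one rectangles.

If $K\le(1+c_1)k$, Step 2 gives a vertex cover of size at most $g+26(c_1+12\theta)|V|$. Choose $c_1,\theta\in(0,1)$ with $26(c_1+12\theta)<\eta$, and put $\epsilon_0=\theta^6$. A valid output then exists in the first case of the gap problem and does not exist in the second. Validity can be checked from the table of $D$. ∎

## Appendix F. Proof of Theorem 5

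We first encode a satisfying assignment so that its low-order moments can be computed without knowing it.

**Lemma 5.** There is an absolute constant $c_0>0$ with the following property. Fix an integer $c\ge1$. From a 3CNF formula on $v$ variables, one can compute in polynomial time an integer $r\ge v$, a polynomial $\Phi\ge0$ on $\mathbb R^r$, and numbers $m_S$ for $S\subseteq[r]$ with $|S|\le c$, such that:

(a) $\Phi$ has degree at most four, and its coefficients have absolute sum $O(r)$.

(b) If $\Phi(y)<c_0$ for some $y$, then the formula is satisfiable.

(c) If the formula is satisfiable, there is a distribution on at most $(r+1)^c$ points $z\in\{0,1\}^r$ with $\Phi(z)=0$ and $\mathbb E\prod_{a\in S}z_a=m_S$ for all $|S|\le c$.

*Proof.* Using one auxiliary variable per clause, write the formula as a system of quadratic equations over $\mathbb F_2$, each with $O(1)$ monomials. Replace each variable by a sum of $2c+1$ new bits, called its shares. An equation becomes $\sum_pt_p=0$, where each term is a constant or a product of at most two shares. Add zero terms so that each equation has more than $c$ terms.

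For each equation, take a complete graph with one node per term and one new bit $f_{pp'}$ per edge. Replace the equation by the node constraints
$$\sum_{p'\ne p}f_{pp'}=t_p\pmod2.$$
On a connected graph, such constraints are solvable exactly when their right sides sum to zero.

Implement each node constraint by AND and XOR gates, with a variable for each wire. Each gate or output requirement is the vanishing of an integer quadratic with bounded coefficients in at most three Boolean variables. Add dummy variables until the number $r$ of variables exceeds both $v$ and the number of these quadratics. Let $\Phi$ be the sum of their squares plus $\sum_a(y_a^2-y_a)^2$. This proves (a).

If $\Phi(y)<c_0$, each $y_a$ is within $2\sqrt{c_0}$ of $\{0,1\}$. At the rounded point, every quadratic takes an integer value of size $O(\sqrt{c_0})$. For small $c_0$ this value is zero, which proves (b).

For (c), fix a satisfying assignment. Choose shares uniformly subject to their sums. Independently for each equation, choose edge bits uniformly subject to the node constraints. The wires are then determined, and we set the dummy variables to zero.

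Any $c$ variables are determined by at most $2c$ shares and the edge bits incident to a set $W$ of at most $c$ nodes. We include among these shares all those appearing in the terms of $W$. They are independent and uniform, because no variable has all its shares selected.

Given all shares, the edge bits incident to $W$ are uniform subject only to the constraints at $W$. Indeed, in each equation the remaining nodes form a nonempty complete graph whose residual right sides sum to zero. So every partial solution extends, and by linearity all have equally many extensions.

The joint law of the $c$ variables therefore does not depend on the assignment, and it can be computed by enumeration. We define $m_S$ by this computation for every formula. Carathéodory's theorem reduces the support to at most $(r+1)^c$ points while preserving these moments. ∎

**Proof of Theorem 5.** Apply Lemma 5 with $c=108A$, and assume that $v$ is large. Set
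$$k=(r+1)^c,\qquad s=k^{10},\qquad \tau=k^{-6},\qquad n=rs,\qquad \epsilon=k^{-26}.$$
Then $n\tau^2\le1/k$, $n,k\le1/\epsilon$ and $N\le k^{38}$. Since $N$ is polynomial in $v$ for fixed $A$, we can choose $\gamma>0$ with $N^\gamma\le\sqrt v$. Suppose that a learner as in the theorem exists.

Identify the domain with $\{\pm1\}^n$, divided into $r$ blocks of size $s$. Let $P_u$ be the product distribution with mean $u$, and define
$$y_a(u)=\frac1{\tau s}\sum_{i\in\text{block }a}u_i.$$
If the formula is satisfiable, let $M=\mathbb EP_{u(z)}\in\mathcal M_k$. Here $z$ is as in Lemma 5(c), and $u(z)$ equals $\tau z_a$ on block $a$.

**Step 1: simulating samples.** For $I\subseteq[n]$, let $S(I)$ be the set of blocks meeting $I$. Define
$$F(x)=\sum_{|I|\le c}\tau^{|I|}m_{S(I)}\prod_{i\in I}x_i,$$
and let $F'$ be $F$ clipped to $[0,2]$. Both are computable in polynomial time from the formula.

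In the satisfiable case, $F$ is the part of $M/U$ of degree at most $c$. Parseval's identity gives
$$\mathbb E_U(M/U-F)^2\le\sum_{j>c}(n\tau^2)^j\le k^{-c}.$$
For $u=u(z)$ we have $\log(P_u/U)\le\langle u,x\rangle$ and $\|u\|_2^2\le1/k$. Hoeffding's inequality gives $P_u\{P_u/U>2\}\le e^{-\Omega(k)}$. By convexity, $\mathbb E_U(M/U-2)_+\le e^{-\Omega(k)}$. Thus $\|F'U-M\|_1\le2k^{-c/2}$, and the distribution $D'\propto F'U$ satisfies
$$\|D'-M\|_1\le4k^{-c/2}.\tag{11}$$

We draw from $D'$ by rejection sampling from $U$ and give the samples to the learner. We accept the formula if some output component $P_u$ has $\Phi(y(u))<c_0$. We reject otherwise, and also if a draw needs more than $v$ trials or the learner exceeds its time bound. The total time is $\exp(O(\sqrt v))$.

By Lemma 5(b), an unsatisfiable formula is never accepted. Assume from now on that the formula is satisfiable. Each trial succeeds with probability at least $1/3$, so the limit on trials is reached with probability $o(1)$.

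In case (i), (11) shows that the entire sample is within total variation distance $2k^{38A-c/2}=o(1)$ of a sample from $M$. In case (ii), the distribution $D'$ has $\mathrm{opt}\le2k^{-c/4}$, so $A\,\mathrm{opt}^{1/A}\le\epsilon$. In either case, with probability at least $2/3-o(1)$,
$$\|\widehat D-M\|_1\le6\epsilon.\tag{12}$$
We show that (12) implies acceptance.

**Step 2: removing distant components.** The time bound implies that $\widehat D$ has at most $e^k$ components. Split it as $\widehat D_0+\widehat D_1$, where $\widehat D_1$ contains the components with $\|u\|_2>k$. By (1), $B(P_u,P_{u'})\le\exp(-\|u-u'\|_2^2/8)$. Summing over pairs of components gives
$$\sum_x\min(\widehat D_1,M)\le ke^ke^{-k^2/32}\le\epsilon.$$
By (12), $\sum_x(\widehat D_1-M)_+\le3\epsilon$. So $\widehat D_1$ has mass at most $4\epsilon$, and $\|\widehat D_0-M\|_1\le10\epsilon$.

**Step 3: extracting an assignment.** Expand $\Phi(y(u))$ as a formal polynomial in $u$, and delete every monomial with a repeated variable. Call the result $\Psi$. It is multilinear, so $\mathbb E_{x\sim P_u}\Psi(x)=\Psi(u)$. Also $|\Psi|\le O(r\tau^{-4})=O(k^{25})$ on the cube.

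If $\|u\|_2\le k$, each block of $u$ has $\ell_1$ norm at most $k^6$. The terms deleted from a monomial of degree $j\le4$ in $y$ then have absolute sum at most
$$\binom j2k^2\,k^{6(j-2)}(\tau s)^{-j}\le6k^{-2}.$$
By Lemma 5(a), $|\Psi(u)-\Phi(y(u))|=O(1/k)$.

In particular, $\mathbb E_M\Psi=O(1/k)$, since $y(u(z))=z$ and $\Phi(z)=0$. Writing $\widehat D_0=\sum_l\widehat w_lP_{u_l}$, we obtain
$$\sum_l\widehat w_l\,\Phi(y(u_l))\le\mathbb E_M\Psi+10\epsilon\cdot O(k^{25})+O(1/k)=O(1/k).$$
These weights sum to at least $1/2$, so some component has $\Phi(y(u_l))<c_0$, and we accept.

Repeating the procedure twice decides 3SAT with bounded error in time $\exp(O(\sqrt v))$. This contradicts Assumption 1. ∎
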